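\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{Closed-Loop Error Bounds for Gaussian Process Regression\\ with General Kernels and Arbitrary Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety certificates in learning-based control rest on error bounds for Gaussian process regression, and the training data usually come from the feedback loop that is to be certified. This causes two difficulties. (i) Frequentist bounds contain the information gain, which can keep them from ever vanishing. (ii) Bayesian bounds presuppose that the inputs reveal nothing about the unknown function beyond the labels. We show that process noise removes both. For every controller, the law of the unordered data set is dominated, up to a small error, by a multiple of a mixture of independent sampling schemes, and this multiple does not involve the kernel. Building on this, we prove that if the state recurs to a bounded region, the exact posterior of any H\"older continuous kernel obeys its offline error bound up to an additive constant in the scaling factor. This yields a uniform error bound with logarithmic scaling, two-sided posterior variance bounds, and tracking guarantees for online learning. The noise is necessary: without it, one round of feedback linearization can invalidate logarithmic bounds for the Mat\'ern and squared exponential kernels, even when the unknown function is drawn from the prior.
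\end{abstract}

\section{Introduction}

A controller that relies on a learned model can be trusted only as far as the model error is known. Gaussian processes (GPs) are popular in safe control because they come with bounds of the form
\begin{equation}\label{eq:form}
|f(x)-\mu_N(x)|\le\sqrt{\beta_N}\,\sigma_N(x),
\end{equation}
where $\mu_N$ and $\sigma_N$ are the posterior mean and standard deviation \citep{berkenkamp,koller,umlauft}. \citet{lederer19,lederer21} obtained such a bound, up to a small additive term, with $\beta_N$ logarithmic in $N$. They also related $\sigma_N$ to the density of the data and derived tracking guarantees. As their main motivation, \citet{lederer21} name the interaction of learning and control when data are collected online.

This interaction is not covered by the logarithmic bounds. In a feedback loop, the next input depends on earlier measurement noise through the learned model, and on $f$ through the dynamics. The first dependence is the reason why bounds for functions in a reproducing kernel Hilbert space (RKHS) take $\beta_N$ of the order of the information gain. Whether this is avoidable was posed as an open problem by \citet{vakiliopen}. The second dependence means that the GP formulas need not describe the conditional law of $f$ at all.

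\subsection{Contribution}
Our main result is that, in the presence of process noise, feedback costs only an additive constant in $\sqrt{\beta_N}$. This holds for the unmodified GP posterior, for every H\"older continuous kernel, and in both the RKHS and the Bayesian setting. The controller is arbitrary, provided that the state keeps returning to a bounded region. No stationarity or mixing is assumed.

We proceed in three steps. First, we reduce closed-loop data to independent data (Theorem~\ref{th:transfer}). This reduction applies to every statement that ignores the order of the samples, so it is not specific to GPs. Second, we refine it to determine the posterior variance up to constants (Theorem~\ref{th:var}) and to prove the error bounds (Theorems~\ref{th:point} and~\ref{th:unif}). Third, we apply these to controlled systems, including those in which a single disturbance corrupts the label and moves the next input (Theorem~\ref{th:sys}).

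We also show that the assumption cannot be dropped. Without process noise, $\beta_N$ must grow polynomially for Mat\'ern kernels with smoothness above one in dimension $d\ge2$, and at least like $(\log N/\log\log N)^{d-1}$ for the squared exponential kernel (Theorem~\ref{th:fail}).

\subsection{Structure of this article}
Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:var} contains the reduction and the variance bound, and Section~\ref{sec:err} the error bounds. Section~\ref{sec:ctrl} treats dynamical systems, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\subsection{Notation}
The domain is $\X=[-\frac12,\frac12]^d$, and always $\delta\in(0,\frac12]$. The RKHS of a kernel $k$ has norm $\|\cdot\|_k$ and feature map $\phi(x)=k(\cdot,x)$. We write $uu^\top$ for a rank-one operator and $\preceq$ for the semidefinite order. Positive constants $c,C$ may change from line to line. They depend only on the parameters in the assumptions in force, and never on $N$, $\delta$, the test point or the rule that selects the inputs.

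\section{Related Work and Background}\label{sec:back}

\subsection{Gaussian Process Regression}
Fix a noise parameter $\sigma_n^2>0$. For a finite data set $S$ of pairs $(x_i,y_i)$, put $V_S=I+\sigma_n^{-2}\sum_i\phi(x_i)\phi(x_i)^\top$. In feature form, the posterior mean and variance are
\begin{equation}\label{eq:gp}
\mu_S=\sigma_n^{-2}V_S^{-1}\sum_i y_i\phi(x_i),\qquad
\sigma_S^2(x)=\langle\phi(x),V_S^{-1}\phi(x)\rangle_k .
\end{equation}
We write $\mu_N,\sigma_N$ when $S$ consists of the data recorded in the first $N$ time steps.

\subsection{Posterior Variance Bounds}
\citet{lederer21} bound $\sigma_N^2(x)$ through the number of samples near $x$. Their bound needs little regularity, but for smooth kernels it decays more slowly than the true variance. For independent inputs, operator concentration compares $\sigma_N^2$ with a population quantity \citep{rudi}, which is a regularized Christoffel function \citep{pauwels}. We use the same comparison, uniformly over a family of data sets.

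\subsection{Error Bounds}
If the inputs are independent of the noise, RKHS functions satisfy \eqref{eq:form} with logarithmic $\beta_N$ \citep{vakilisimple}; see \citet{fiedler} and \citet{teutsch} for related bounds aimed at control. For adaptive inputs, self-normalized concentration gives $\beta_N$ of the order of the maximum information gain $\gamma_N$ \citep{abbasi,chowdhury}. On a cube, \citet{janz} show that
\begin{equation}\label{eq:gamma}
\gamma_N\asymp N^{\frac d{2\nu+d}}\ \ \text{(Mat\'ern-$\nu$)},\qquad
\gamma_N\asymp\frac{(\log N)^{d+1}}{(\log\log N)^d}\ \ \text{(squared exponential)}.
\end{equation}
\citet{lattimore} and \citet{hu} construct kernels and designs for which $\gamma_N$ is necessary. The latter leave the Mat\'ern and squared exponential cases open. Bayesian bounds \citep{srinivas,lederer19} allow inputs that depend on earlier labels. Direct dependence on $f$ is a different matter, known in geostatistics as preferential sampling \citep{diggle}.

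Excitation is known to help in other ways. It gives asymptotic normality in fixed dimension under a stability condition \citep{lai}, and it enters mean square guarantees for learning from trajectories \citep{ziemann}. The closest reduction to ours is that of \citet{haghtalab}, who embed adaptive inputs with bounded densities in a larger independent sample. This transfers properties that are monotone in the data, which the pointwise regression error is not. We use instead the soft local times of \citet{popov}. The resulting inequality resembles the de Finetti reduction of \citet{christandl}.

\section{Bounding the Posterior Variance in Closed Loop}\label{sec:var}

\subsection{Reduction to Independent Data}
A \emph{subdensity} is a continuous nonnegative function on $\X$ with integral at most one. The missing mass is the probability that no sample is recorded.

\begin{assumption}\label{as:data}
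There is a filtration $(\mathcal F_t)$ to which $(x_t,\epsilon_t)_{t\ge1}$ is adapted. The function $f$ is deterministic, or it is a random continuous function that is $\mathcal F_0$-measurable. Given $\mathcal F_{t-1}$, the input $x_t$ has a subdensity $p_t\in\cP$ on $\X$, where $\cP$ is a fixed convex set of subdensities containing $0$. The noise $\epsilon_t$ has a fixed law and is independent of $(\mathcal F_{t-1},x_t)$. The data set is
\[
\mathbb D_N=\{(x_t,f(x_t)+\epsilon_t):t\le N,\ x_t\in\X\}.
\]
\end{assumption}

The choice of $p_t$ may use $f$ and all earlier noise. Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\cP$ in the supremum norm, with centers in $\cP$. For a function $G\ge0$, let $P_G$ describe the following offline experiment. Independently of $f$, draw a Poisson number of independent inputs, with mean $\int G$ and density proportional to $G$, and label them with independent noise.

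\begin{theorem}\label{th:transfer}
Let Assumption~\ref{as:data} hold, and let $\cB$ be a measurable set of pairs consisting of a function and an unordered data set. For all $N\ge1$ and $T\ge1$,
\begin{equation}\label{eq:transfer}
P\big((f,\mathbb D_N)\in\cB\big)\le e^{H(1/T)+2}\,\sup_{p\in\cP}P_{Tp+1}(\cB)+2^Ne^{-T/2}.
\end{equation}
\end{theorem}

Take $T=2N+2\log(2/\delta)$. Then any offline guarantee with failure probability $\frac\delta2e^{-H(1/T)-2}$ holds in closed loop with failure probability $\delta$. For the uniform bound of \citet{lederer21}, this adds $2H(1/T)+4+2\log2$ to $\beta$. The increase depends neither on the kernel nor on the estimator. For Gaussian process noise it is polylogarithmic in $N$.

\subsection{Posterior Variance Bound}
Sharper results need regularity of the kernel and of the densities.

\begin{assumption}\label{as:kernel}
The kernel satisfies $k(x,x)\le1$ and $\|\phi(x)-\phi(x')\|_k^2\le L\|x-x'\|^\alpha$ for some $\alpha\in(0,2]$. We put $\vartheta=\alpha/(\alpha+d)$.
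\end{assumption}

\begin{assumption}\label{as:smooth}
Every $p\in\cP$ satisfies $\|p\|_{C^r(\X)}\le\Lambda$, where $r=\lceil4d/\vartheta\rceil$.
\end{assumption}

After scaling, Assumption~\ref{as:kernel} covers all Lipschitz kernels and all Mat\'ern kernels. Fix $\kappa\in(0,1]$, and call a time $N$ \emph{excited} if $\sum_{t\le N}\min_\X p_t\ge\kappa N$. Our reference is the variance for a uniform spread of $N$ samples,
\[
\bar\sigma_N^2(x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_k^2+N\sigma_n^{-2}\int_\X u^2}.
\]

\begin{theorem}\label{th:var}
Under Assumptions~\ref{as:data}--\ref{as:smooth}, we have $\bar\sigma_N^2\le CN^{-\vartheta}$. With probability at least $1-C\exp(-N^{\vartheta/4})$, either $N$ is not excited or
\[
C^{-1}\bar\sigma_N^2(x)\le\sigma_N^2(x)\le C\bar\sigma_N^2(x)\qquad\forall x\in\X .
\]
\end{theorem}

The order of the variance is therefore a property of the kernel. A controller that maintains excitation changes it by at most a constant factor.

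\section{Probabilistic Uniform Error Bound in Closed Loop}\label{sec:err}

\subsection{Error Bounds without Information Gain}
We treat the two usual hypotheses on $f$ together.

\begin{assumption}\label{as:f}
Either (a) $f$ is deterministic with $\|f\|_k\le B$, or (b) $f$ is a continuous sample of $\mathcal{GP}(0,k)$, in which case we put $B=0$. The noise is centered Gaussian with variance at most $\sigma_n^2$.
\end{assumption}

For fixed inputs, the standard bound is
\begin{equation}\label{eq:offline}
P\big(|f(x)-\mu_S(x)|>(B+s)\sigma_S(x)\big)\le2e^{-s^2/2},\qquad s\ge0 .
\end{equation}
It survives feedback almost unchanged.

\begin{theorem}\label{th:point}
Under Assumptions~\ref{as:data}--\ref{as:smooth} and~\ref{as:f}, there is $C=C(d,\alpha,L,\sigma_n,\Lambda,\kappa)$ such that, for all $x\in\X$, $N\ge1$ and $s\ge0$,
\[
P\big(N\text{ is excited and }|f(x)-\mu_N(x)|>(B+C+s)\sigma_N(x)\big)\le2e^{-s^2/2}+Ce^{-N^{\vartheta/4}}.
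\]
\end{theorem}

\begin{theorem}\label{th:unif}
Under the same assumptions, with probability at least $1-\delta$,
\begin{equation}\label{eq:unif}
|f(x)-\mu_N(x)|\le\Big(B+C\sqrt{\log(2N/\delta)}\Big)\sigma_N(x)+\frac1N
\end{equation}
holds simultaneously for all $x\in\X$ and all excited times $N\ge1$.
\end{theorem}

The proof realizes all data sets that a controller could produce as subsets of one Poisson sample. The normalized errors at $x$ then form a Gaussian process indexed by these subsets. Its increments are governed by differences of posterior variances, and its expected supremum turns out to be bounded.

\subsection{Analysis of Asymptotic Behavior}
The RKHS of the Mat\'ern-$\nu$ kernel is a Sobolev space of order $\nu+d/2$. The Sobolev interpolation inequality gives
\[
u(x)^2\le C\Big(h^{2\nu}\|u\|_k^2+h^{-d}\int_\X u^2\Big),\qquad 0<h\le1 .
\]
Taking $h=N^{-1/(2\nu+d)}$ yields $\bar\sigma_N\le CN^{-\nu/(2\nu+d)}$. By Theorem~\ref{th:var}, the right side of \eqref{eq:unif} is then
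\[
\mathcal O\big(N^{-\frac{\nu}{2\nu+d}}\sqrt{\log N}\big).
\]
With $\beta_N\asymp\gamma_N$, the same calculation gives $N^{(d-2\nu)/(4\nu+2d)}$, which does not vanish when $d\ge2\nu$. This already happens for $\nu=5/2$ and a five-dimensional state. The squared exponential RKHS embeds in every Mat\'ern RKHS, so for this kernel $\bar\sigma_N^2=\mathcal O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.

\section{Safety Guarantees for Control of Noisy Dynamical Systems}\label{sec:ctrl}

\subsection{Error Bounds for Arbitrary Controllers}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=m_t+w_t,\qquad m_t=F(x_t,u_t)+b\,f(x_t),\qquad w_t\sim\mathcal N(0,\tau^2I_d),
\end{equation}
with known $F$, known $b\in\R^d\setminus\{0\}$ and $0<\tau\le1$. Each $w_t$ is independent of everything that precedes it. The input $u_t$ may depend on the past, on $f$ and on external randomness. Whenever $t\ge1$ and $x_t\in\X$, a label is recorded. We allow either of two types.
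\begin{itemize}
\item \emph{Sensor labels} are $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma_n^2)$.
\item \emph{Transition labels} are $y_t=b^\top(x_{t+1}-F(x_t,u_t))/\|b\|^2$, and $\sigma_n=\tau/\|b\|$.
\end{itemize}
Fix $R>0$, and call $N$ \emph{recurrent} if at least half of $m_0,\dots,m_{N-1}$ have norm at most $R$.

\begin{theorem}\label{th:sys}
Let the restriction of $f$ to $\X$ satisfy (a) or (b) of Assumption~\ref{as:f}. The following hold for both types of labels and for every controller.
\begin{enumerate}
\item[(i)] For every kernel, every $x\in\X$ and every $N\ge1$, with probability at least $1-\delta$,
\[
|f(x)-\mu_N(x)|\le\Big(B+C_d\,\tau^{-d/2}\log^{\frac{d+1}2}\frac{2N}{\tau\delta}\Big)\sigma_N(x),
\]
where $C_d$ depends only on $d$.
\item[(ii)] Under Assumption~\ref{as:kernel}, the conclusions of Theorems~\ref{th:var} and~\ref{th:unif} hold with ``recurrent'' in place of ``excited'' and $C=C(d,\alpha,L,\sigma_n,\tau,R)$.
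\end{enumerate}
\end{theorem}

Part (i) needs no stability of any kind. For transition labels, the noise in one label is also the randomness of the next input. We handle this by splitting $w_t$ into two independent halves, as in data fission \citep{leiner}. The split occurs only in the proof, and the estimator uses the original labels.

\subsection{Tracking with Online Learning}
Let $F(x,u)=Ax+bu$, and let $x^{\rm ref}_{t+1}=Ax^{\rm ref}_t+bu^{\rm ref}_t$ be a bounded reference. Choose a gain $k_c$ such that $A_c=A+bk_c^\top$ has spectral radius below one. Suppose that $f$ is known outside $\X$ and satisfies Assumption~\ref{as:f}(a) on $\X$. With $e_t=x_t-x_t^{\rm ref}$, apply the feedback linearizing law
\[
u_t=u_t^{\rm ref}+k_c^\top e_t-\hat f_t(x_t).
\]
Here $\hat f_t$ is $\mu_{t-1}$ clipped to $[-B,B]$ on $\X$, and equals $f$ elsewhere. A controller that knows $f$ would incur the error $e^*_{t+1}=A_ce_t^*+w_t$, with $e_0^*=e_0$.

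\begin{corollary}\label{cor:track}
Under Assumption~\ref{as:kernel}, with probability at least $1-\delta$, for all $N\ge C\log(1/\delta)$,
\[
\|e_N-e_N^*\|\le C\sqrt{\log(N/\delta)}\,\max_\X\bar\sigma_N+\frac CN .
\]
Here $C$ also depends on $A_c$, $b$, $B$, $\tau$, $e_0$ and the bound on the reference.
\end{corollary}

For Mat\'ern kernels, the learning loop thus approaches the ideal loop at the rate $N^{-\nu/(2\nu+d)}\sqrt{\log N}$, for every $\nu$ and $d$, using only its own data.

\subsection{Necessity of Process Noise}
Let $d\ge2$ and write $x=(z,a)\in\R^{d-1}\times\R$. Consider a noise-free system that moves in one step from a rest state $(z,0)$ to $(z,\Delta(f(z,0)+u))$. For $d=2$, the Euler discretization with step $\Delta$ of the system of \citet{lederer21} has this property. We collect sensor labels in two rounds.
\begin{enumerate}
\item Record labels at fixed rest states $x_i^0=(z_i,0)\in\X$, $i\le N$, and compute $\mu_N$.
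\item From each $x_i^0$, apply the compensating input $u=-\mu_N(x_i^0)$, and record a label at the state reached.
\end{enumerate}
Let $\mu_{2N}$ use the labels of both rounds. Put $M=K(K+\sigma_n^2I)^{-1}$, where $K$ is the kernel matrix of the rest states, and let $x_\pm=(0,\pm\frac12)$.

\begin{theorem}\label{th:fail}
Let $k(x,x')=q(\|x-x'\|^2)$ with $q(0)=1$, $q\in C^1[0,\infty)$ and $q'<0$, and suppose that samples of $\mathcal{GP}(0,k)$ are almost surely Lipschitz on $\X$. Put $j=1$ if $f$ is such a sample, and $j=2$ if $f=0$. There are $c_1,c_2>0$ such that, for $\Delta=c_1/\sqrt{\tr M}$,
\[
\max_\pm|f(x_\pm)-\mu_{2N}(x_\pm)|\ge c_2\,\frac{\tr M^j}{\sqrt{\tr M}}
\]
with probability tending to one as the right side tends to infinity. For suitable rest states and large $N$, the square of the right side is at least
\begin{enumerate}
\item[(i)] $cN^{(d-1)/(2\nu+d-1)}/\log N$ for Mat\'ern kernels with $\nu>1$, when $j=1$;
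\item[(ii)] $c(\log N/\log\log N)^{d-1}$ for the squared exponential kernel, when $j\in\{1,2\}$ and $N$ is a square.
\end{enumerate}
\end{theorem}

Since $\sigma_{2N}\le1$, these are lower bounds on any $\beta_{2N}$ for which \eqref{eq:form} holds for all step sizes. In particular, a correct prior does not justify a logarithmic $\beta_N$ in closed loop. This does not contradict the bound of \citet{lederer19,lederer21} for inputs that depend on $f$ only through earlier labels.

For $f=0$, the inputs form an online design in the sense of \citet{vakiliopen}. By \eqref{eq:gamma}, the scaling $\beta_N\asymp\gamma_N$ for the squared exponential kernel therefore cannot be improved by more than a factor of order $\log^2N$. The mechanism, a small displacement proportional to the prediction error, is that of \citet{lattimore} and \citet{hu}. Here an ordinary controller produces it.

A variant shows that the power of $\tau$ in Theorem~\ref{th:sys}(i) is optimal.

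\begin{proposition}\label{pr:tau}
Let $F(x,u)=u\in\R^d$ and $f=0$, and use sensor labels with $\sigma_n=1$. For small $\tau$ there are a kernel, a controller, a point $x$ and a time $N\le\tau^{-d}$ such that
\[
|\mu_N(x)|\ge c\,\tau^{-d/2}\log^{-d/4}(1/\tau)\,\sigma_N(x)>0
\]
with probability tending to one as $\tau\to0$.
\end{proposition}

\section{Conclusion}\label{sec:concl}
With process noise and recurrence, the exact GP posterior satisfies a uniform error bound with logarithmic scaling under any feedback, in both the RKHS and the Bayesian setting. Without process noise, this fails in both settings.

The positive results have two limitations. They need randomness in every argument of $f$, so a control input that enters $f$ must be dithered. Their constants also deteriorate as the noise level decreases, which Proposition~\ref{pr:tau} shows to be unavoidable for general kernels. We have not optimized these constants.

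\appendix
\section{Proofs for the Reduction and the Posterior Variance}

\subsection{Reduction}
Let $\Pi$ be a Poisson process of unit intensity on $\X\times\R_+$, whose points carry independent marks with the law of $\epsilon_t$. For a function $G$, put
\[
S(G)=\{(x,v)\in\Pi:v\le G(x)\}.
\]
We identify a subset of $\Pi$ with a data set, in which a point $(x,v)$ with mark $\epsilon$ gives the sample $(x,f(x)+\epsilon)$.

\begin{lemma}\label{le:slt}
The variables $f$ and $(p_t,\mathbb D_t)_{t\ge1}$ can be realized, with unchanged joint law, so that $f$ is independent of the marked process $\Pi$ and
\[
\mathbb D_N=S(G_N),\qquad G_N=\sum_{t\le N}\xi_tp_t .
\]
Each $\xi_t$ is standard exponential conditionally on $p_t$ and on all variables of the earlier steps.
\end{lemma}

\begin{proof}
We use Proposition~4.1 of \citet{popov}. Take a Poisson process on $\Sigma\times\R_+$ with intensity $m\otimes dv$, and a probability density $p$ with respect to $m$. Let $\xi$ be the smallest number for which some point $(y,v)$ has $v\le\xi p(y)$. Then this point is almost surely unique, and $(y,\xi)$ has law $p\,dm\otimes\mathrm{Exp}(1)$. The other points, lowered by $\xi p$, form a Poisson process with the original intensity that is independent of $(y,\xi)$.

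Add to $\X$ a point $\partial$ of mass one, which stands for an unrecorded input, and put $p_t(\partial)=1-\int_\X p_t$. Let $\Sigma=(\X\cup\{\partial\})\times\R$, with the noise law on the second factor. Draw $f$ independently of the Poisson process. At step $t$, use external randomness to draw $p_t$ from its conditional law given $f$ and $(p_i,x_i,\epsilon_i)_{i<t}$. Then apply the proposition to the remaining process to obtain $(x_t,\epsilon_t)$ and $\xi_t$.

By Assumption~\ref{as:data}, this reproduces all conditional laws. After $N$ steps, the points that have been used are exactly those on or below the graph of $G_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Since $Ee^{\xi_t/2}=2$, we have
\begin{equation}\label{eq:clock}
P\Big(\sum_{t\le N}\xi_t>T\Big)\le2^Ne^{-T/2}.
\end{equation}
Outside this event $G_N\in T\cP$, because $\cP$ is convex and contains $0$. Choose a $1$-net of $T\cP$ with $e^{H(1/T)}$ centers. For a center $G$, let $\Pi_-=S(G-1)$ and $\Pi_0=S(G+1)\setminus S(G-1)$. These are independent Poisson processes, and $\Pi_0$ occupies a band of volume $v_0\le2$.

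If $\|G_N-G\|_\infty\le1$, then $\mathbb D_N=\Pi_-\cup J$ for some $J\subseteq\Pi_0$. Moreover,
\[
E\sum_{J\subseteq\Pi_0}\mathbf 1\{(f,\Pi_-\cup J)\in\cB\}=e^{v_0}P\big((f,\Pi_-\cup\Pi_0)\in\cB\big)=e^{v_0}P_{G+1}(\cB).
\]
Indeed, the first two expressions both equal $\sum_{n\ge0}\frac{v_0^n}{n!}P((f,\Pi_-\cup J_n)\in\cB)$, where $J_n$ consists of $n$ independent uniform marked points of the band. Summing over the centers proves \eqref{eq:transfer}.
\end{proof}

Taking $\cB$ to be the whole space in this argument shows that
\begin{equation}\label{eq:count}
E\,\#\{S(G):G\in T\cP\}\le e^{H(1/T)+2}.
\end{equation}

\subsection{Posterior Variance}
Under Assumptions~\ref{as:kernel} and~\ref{as:smooth}, put
\[
\ell=N^{\vartheta/4},\qquad\cG=4N\cP,\qquad\cG_+=\{G\in\cG:G\ge\kappa N/4\}.
\]
Statements with exceptional probability $Ce^{-\ell}$ are trivial for bounded $N$, so we prove them for large $N$. The entropy bound for balls of $C^r$ \citep{kt} gives
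\begin{equation}\label{eq:entropy}
H(\varepsilon)\le C\varepsilon^{-d/r},\qquad\text{and hence}\qquad H\big(\tfrac1{4N}\big)\le C\ell .
\end{equation}

Let $V_G=I+\sigma_n^{-2}\int G\phi\phi^\top$, and let $\bar V$ be this operator for $G\equiv N$. Then $\bar\sigma_N^2(x)=\langle\phi(x),\bar V^{-1}\phi(x)\rangle_k$. For $\|x-x'\|\le h\le1$, we have $u(x)^2\le2u(x')^2+2Lh^\alpha\|u\|_k^2$. Averaging over such $x'\in\X$ and taking $h=N^{-1/(\alpha+d)}$ gives
\begin{equation}\label{eq:lev}
\bar\sigma_N^2(x)\le C\big(N^{-1}h^{-d}+h^\alpha\big)\le CN^{-\vartheta}=C\ell^{-4}.
\end{equation}

\begin{lemma}\label{le:spec}
We have $P(N\text{ is excited and }G_N\notin\cG_+)\le Ce^{-\ell}$. Furthermore, there is an event $\mathcal E$ of probability at least $1-Ce^{-\ell}$, determined by $\Pi$ without its marks, on which
\begin{enumerate}
\item[(a)] there are at most $e^{C\ell}$ distinct sets $S(G)$ with $G\in\cG$;
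\item[(b)] $(1-C/\ell)V_G\preceq V_{S(G)}\preceq(1+C/\ell)V_G$ for all $G\in\cG$ with $G\ge\kappa N/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_t=\min_\X p_t\le1$. Conditionally on the past and on $p_t$, the variable $e^{-a_t\xi_t}$ has mean $(1+a_t)^{-1}\le e^{-a_t/2}$. Hence $E\exp\sum_{t\le N}(a_t/2-a_t\xi_t)\le1$. So the event that $N$ is excited and $\sum a_t\xi_t<\kappa N/4$ has probability at most $e^{-\kappa N/4}$. Together with \eqref{eq:clock} for $T=4N$, this gives the first claim. Part (a) follows from \eqref{eq:count}, \eqref{eq:entropy} and Markov's inequality.

For (b), put $\psi=\sigma_n^{-1}\bar V^{-1/2}\phi$. Then $N\int\psi\psi^\top\preceq I$, and $\|\psi(x)\|_k^2\le C\ell^{-4}$ by \eqref{eq:lev}. Define
\[
Y(G)=\bar V^{-1/2}(V_{S(G)}-V_G)\bar V^{-1/2}=\sum_{(x,v)\in S(G)}\psi(x)\psi(x)^\top-\int G\psi\psi^\top .
\]
Let $N'=(4\Lambda+1)N$, and let $n$ be the number of points of $\Pi$ below height $N'$. Except with probability $2e^{-cN/\ell^2}\le Ce^{-\ell}$, we have $|n/N'-1|\le1/\ell$. Condition on such an $n$. These points are then independent and uniform.

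Fix a function $0\le G\le N'$. The sum in $Y(G)$ consists of $n$ independent semidefinite terms of norm at most $C\ell^{-4}$. Its mean is $(n/N')\int G\psi\psi^\top$, which has norm at most $C$ and is within $C/\ell$ of $\int G\psi\psi^\top$.

By Assumption~\ref{as:kernel}, the values of $\psi$ on a grid of $N^C$ points span a subspace that is within $N^{-2}$ of every $\psi(x)$. Projecting $\psi$ onto this subspace changes $Y(G)$ by at most $C/N$ in norm.

We apply the matrix Bernstein inequality \citep{tropp} to the projected terms. For independent centered symmetric $D\times D$ matrices with $\|Y_i\|\le U$ and $\|\sum EY_i^2\|\le W$, it states that
\[
P\Big(\big\|\textstyle\sum Y_i\big\|\ge s\Big)\le2D\exp\Big(-\dfrac{s^2}{2W+2Us/3}\Big).
\]
Here $U,W\le C\ell^{-4}$. Taking $s=1/\ell$ gives $\|Y(G)\|\le C/\ell$, except with probability $N^Ce^{-c\ell^2}$.

Apply this to the positive parts of $\tilde G\pm1$, where $\tilde G$ runs through a $1$-net of $\cG$. There are at most $e^{C\ell}$ such functions, so the total exceptional probability is at most $Ce^{-\ell}$. Every $G\in\cG$ lies between two of them that differ by at most $2$. Both terms of $Y(G)$ are monotone in $G$, and $2\int\psi\psi^\top\preceq2I/N$. Thus $\|Y(G)\|\le C/\ell$ for all $G\in\cG$. Finally, $G\ge\kappa N/8$ implies $V_G\succeq(\kappa/8)\bar V$, which gives (b).
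\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
The first claim is \eqref{eq:lev}. Every $G\in\cG_+$ satisfies $c\bar V\preceq V_G\preceq C\bar V$. Apply Lemma~\ref{le:spec} to $G_N$ and invert the operators.
\end{proof}

\section{Proofs for the Error Bounds}

For a fixed set of inputs, write $\mu_S[y]$ for the posterior mean with labels $y$. Then
\begin{equation}\label{eq:parts}
f(x)-\mu_S(x)=\big(f(x)-\mu_S[f](x)\big)-\mu_S[\epsilon](x).
\end{equation}
In case (a) of Assumption~\ref{as:f}, the first part equals $\langle V_S^{-1}f,\phi(x)\rangle_k$. Its modulus is at most $B\sigma_S(x)$ for all $S$ and $x$, because $V_S\succeq I$. In this case it therefore suffices to bound the second part, and we may set $f=0$ in the labels.

Call case (b) with noise variance exactly $\sigma_n^2$ the \emph{matched model}. There, the two parts of \eqref{eq:parts} are independent and centered Gaussian, and their sum has variance $\sigma_S^2(x)$. All remaining cases arise by multiplying the two parts by constants in $[0,1]$. This can only decrease the variance of any linear combination of errors. In particular, \eqref{eq:offline} follows.

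\begin{proof}[Proof of Theorem~\ref{th:point}]
We may assume $k(x,x)>0$, since otherwise the error vanishes. Condition on $\Pi$ without its marks, and suppose that $\mathcal E$ holds. The family $\mathcal S=\{S(G):G\in\cG_+\}$ is now fixed and finite, while $f$ and the marks retain their laws. Thus
\[
Z_S=\frac{f(x)-\mu_S(x)}{\sigma_S(x)},\qquad S\in\mathcal S,
\]
is a centered Gaussian process with variances at most one. Define $Z_S$ in the same way for other finite subsets of $\Pi$, and let $\rho(S,S')^2=E(Z_S-Z_{S'})^2$.

Suppose that $S''\subseteq S$. In the matched model, $f(x)-\mu_S(x)$ is orthogonal to $\mu_S(x)-\mu_{S''}(x)$. Hence $EZ_SZ_{S''}=\sigma_S(x)/\sigma_{S''}(x)$ in that model. In all cases we obtain
\begin{equation}\label{eq:nested}
\rho(S,S'')^2\le2\Big(1-\frac{\sigma_S(x)}{\sigma_{S''}(x)}\Big).
\end{equation}

Now let $G,G'\in\cG_+$ satisfy $\|G-G'\|_\infty\le\varepsilon N$ with $\varepsilon\le\kappa/8$. Put $G''=(1-4\varepsilon/\kappa)G$. Then $G''\in\cG$, $G''\ge\kappa N/8$, and
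\[
(1-8\varepsilon/\kappa)\max(G,G')\le G''\le\min(G,G').
\]
So $S''=S(G'')$ is contained in both $S(G)$ and $S(G')$. If $S$ is either of these sets, Lemma~\ref{le:spec}(b) gives $V_{S''}\succeq(1-C(\varepsilon+1/\ell))V_S$. By \eqref{eq:nested} and the triangle inequality,
\begin{equation}\label{eq:incr}
\rho\big(S(G),S(G')\big)\le C\sqrt{\varepsilon+1/\ell}.
\end{equation}

Let $\mathcal N(u)$ be the covering number of $(\mathcal S,\rho)$ at radius $u\le2$. For $u\ge C_1\ell^{-1/2}$, with $C_1$ a large constant, apply \eqref{eq:incr} and \eqref{eq:entropy} with $\varepsilon=cu^2$. This gives $\log\mathcal N(u)\le Cu^{-2d/r}\le Cu^{-1/2}$. For smaller $u$, Lemma~\ref{le:spec}(a) gives $\log\mathcal N(u)\le C\ell$. Dudley's inequality yields
\[
E\max_{S\in\mathcal S}Z_S\le C\int_0^2\sqrt{\log\mathcal N(u)}\,du\le C\ell^{-1/2}\ell^{1/2}+C\int_0^2u^{-1/4}\,du\le C .
\]
For variances at most one, the Borell--TIS inequality states that $P(\max Z_S>E\max Z_S+s)\le e^{-s^2/2}$; see \citet{adler} for both results. Hence $P(\max_{\mathcal S}|Z_S|>C+s)\le2e^{-s^2/2}$.

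By Lemma~\ref{le:spec}, outside an event of probability $Ce^{-\ell}$, the event $\mathcal E$ holds and excitation implies $\mathbb D_N\in\mathcal S$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}]
As above, we may take $B=0$. We first claim that, for all $x$, $N$ and $\delta$,
\begin{equation}\label{eq:alldelta}
P\Big(N\text{ is excited and }|f(x)-\mu_N(x)|>C\sqrt{\log(1/\delta)}\,\sigma_N(x)\Big)\le\delta .
\end{equation}
If the term $Ce^{-\ell}$ in Theorem~\ref{th:point} is at most $\delta/2$, this follows from that theorem. Otherwise $\ell\le C\log(1/\delta)$. For $T=2N+2\log(2/\delta)$, the entropy bound \eqref{eq:entropy} then gives $H(1/T)\le C\log(1/\delta)$. So \eqref{eq:alldelta} follows from Theorem~\ref{th:transfer} and \eqref{eq:offline}.

We pass to all $x$ by the grid argument of \citet{srinivas} and \citet{lederer19}. Let $\delta_N=\delta/(4N^2)$. Kolmogorov's continuity criterion gives $E\|f\|_{C^{\alpha/4}}\le C$. Since $\mu_N$ minimizes the ridge objective, $\|\mu_N\|_k\le\|y\|/\sigma_n$. By Markov's inequality, with probability at least $1-\delta_N$, the function $f-\mu_N$ is $\alpha/4$-H\"older with constant $CN/\delta_N$. Also $|\sigma_N(x)-\sigma_N(x')|\le\|\phi(x)-\phi(x')\|_k$.

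Take a grid of spacing $(\delta/2N)^{C_2}$, and apply \eqref{eq:alldelta} at each grid point with $\delta_N$ divided by the size of the grid. The resulting factor is at most $C\sqrt{C_2\log(2N/\delta)}$. For a large constant $C_2$, moving to the nearest grid point costs at most $1/N$. Since $\sum_N2\delta_N\le\delta$, the theorem follows.
\end{proof}

\section{Proofs for Dynamical Systems}

\subsection{Error and Tracking Bounds}
\begin{proof}[Proof of Theorem~\ref{th:sys}]
\emph{Entropy.} Let $\cP$ be the convex hull of $0$ and the densities of $\mathcal N(m,\tau^2I)$, $m\in\R^d$, restricted to $\X$. It satisfies Assumption~\ref{as:smooth} with $\Lambda=\Lambda(d,r,\tau)$.

Cover $\X$ by $C_d\tau^{-d}$ cubes of side $\tau$. Every $p\in\cP$ is entire, and it is bounded by $C_d\tau^{-d}$ on the polydisc of radius $\tau$ about the center $x_c$ of a cube. By Cauchy's estimates, its Taylor coefficients in the variables $(x-x_c)/\tau$ obey the same bound. These variables have modulus at most $\frac12$ on the cube.

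Accuracy $1/(2T)$ is therefore reached by keeping $C_d\log^d(2T/\tau)$ coefficients per cube and rounding each to a multiple of $1/(C_dT)$. Choosing one element of $\cP$ for each rounding pattern that occurs gives
\begin{equation}\label{eq:gaussent}
H(1/T)\le C_d\,\tau^{-d}\log^{d+1}(2T/\tau).
\end{equation}

\emph{Sensor labels.} Assumption~\ref{as:data} holds with $p_t$ the density of $\mathcal N(m_{t-1},\tau^2I)$. Part (i) follows from Theorem~\ref{th:transfer}, \eqref{eq:offline} and \eqref{eq:gaussent}. Every recurrent time is excited for some $\kappa(d,\tau,R)>0$, which gives (ii).

\emph{Transition labels.} Realize $w_t=w_t'+w_t''$ with independent $\mathcal N(0,\tau^2I/2)$ summands. The label noise splits into $\epsilon_t'=b^\top w_t'/\|b\|^2$ and $\epsilon_t''=b^\top w_t''/\|b\|^2$, and
\begin{equation}\label{eq:split}
f-\mu_N=\big(f-\mu_N[f+\epsilon']\big)-\mu_N[\epsilon''].
\end{equation}
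Let $\mathcal F_t'$ contain everything up to the choice of $u_t$, together with $w_t'$ but not $w_t''$. Given $\mathcal F_{t-1}'$, the input $x_t$ has law $\mathcal N(m_{t-1}+w_{t-1}',\tau^2I/2)$. The noise $\epsilon_t'$ has variance $\sigma_n^2/2$ and is independent of $(\mathcal F'_{t-1},x_t)$.

The first term of \eqref{eq:split} is thus a regression error under Assumptions~\ref{as:data} and~\ref{as:f}, with $\tau$ replaced by $\tau/\sqrt2$ in $\cP$. Exchanging the two halves shows the same for the second term, with regression function zero. Adding the two bounds proves (i).

For (ii), choose $R'$ with $P(\|w_t'\|>R')\le\frac18$. By Hoeffding's inequality, except with probability $e^{-cN}$, at most $N/4$ of $w_0',\dots,w_{N-1}'$ have norm above $R'$. A recurrent time is then excited for $(\mathcal F_t')$, with some $\kappa(d,\tau,R)>0$. The same holds for the other half.

The probability $e^{-cN}$ is absorbed by $Ce^{-\ell}$. So Theorem~\ref{th:var} holds for recurrent times, and so do Theorem~\ref{th:point} and \eqref{eq:alldelta} for each term of \eqref{eq:split}. Add the two pointwise bounds and repeat the grid argument.
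\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:track}]
Let $\eta_t=(f-\hat f_t)(x_t)$. Since $|f|\le B$ on $\X$, we have $|\eta_t|\le2B$, and clipping does not increase the error. The error dynamics are $e_{t+1}=A_ce_t+b\eta_t+w_t$. Stability of $A_c$ gives
\[
\sum_{t<n}\|m_t\|^2\le C\Big(n+\sum_{t<n}\|w_t\|^2\Big),
\]
which is at most $Cn$ except with probability $e^{-n}$. Choose $R$ accordingly. With probability at least $1-\delta/3$, every $n\ge C\log(1/\delta)$ is then recurrent.

Apply Theorem~\ref{th:sys}(ii). With probability at least $1-\delta$, all $n\ge N_0=(C\log(1/\delta))^{4/\vartheta}$ are recurrent and satisfy both \eqref{eq:unif} and $\sigma_n\le C\bar\sigma_n$. For some $\varrho<1$,
\[
\|e_N-e_N^*\|\le C\sum_{t<N}\varrho^{N-1-t}|\eta_t| .
\]
Suppose that $N\ge4N_0$. The terms with $t\le N/2$ contribute at most $C/N$. For the others, use \eqref{eq:unif} and $\bar\sigma_n^2\le(N/n)\bar\sigma_N^2$. This proves the claim for such $N$.

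For $C\log(1/\delta)\le N<4N_0$, we bound the variance in another way. Fix $n$ and $x$, and let $g=\bar V^{-1}\phi(x)$, with $\bar V$ formed for time $n$. Then
\[
\phi(x)=g+n\sigma_n^{-2}\int_\X g\,\phi,\qquad
\bar\sigma_n^2(x)=\|g\|_k^2+n\sigma_n^{-2}\int_\X g^2,\qquad \|g\|_\infty\le\bar s^{\,2},
\]
where $\bar s=\max_\X\bar\sigma_n$. In these formulas and below, $\sigma_n$ without an argument is the noise parameter.

Let $p_t$ be the density of $\mathcal N(m_{t-1},\tau^2I)$, and let $J$ consist of the first $n'=\lceil n/2\rceil$ times $t\le n$ with $\|m_{t-1}\|\le R$, or of all of them if there are fewer. Membership in $J$ is predictable, and $p_t\ge c$ on $\X$ for $t\in J$. Put
\[
\omega_t=\frac{n}{n'\sigma_n^2}\,\frac{g(x_t)}{p_t(x_t)}\,\mathbf 1\{t\in J,\ x_t\in\X\}.
\]
If $n$ is recurrent, the conditional means of the vectors $\omega_t\phi(x_t)$ sum to $\phi(x)-g$. The conditional means of $\omega_t^2$ always sum to at most $C\bar s^{\,2}$, and $|\omega_t|\le C\bar s^{\,2}$.

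The posterior variance at $x$ is the minimum over all weights of $\|\phi(x)-\sum\omega_t\phi(x_t)\|_k^2+\sigma_n^2\sum\omega_t^2$. We use Bernstein's inequality for Hilbert space martingales \citep{pinelis}: increments of norm at most $U$ with total conditional variance at most $W$ have a sum of norm at most $C(\sqrt{Ws}+Us)$, except with probability $2e^{-s}$. Apply it to the centered versions of both sums. As the posterior variance is at most one, the posterior standard deviation at $x$ is at most $C\sqrt s\,\bar s$ for $s\ge1$, outside an event of probability $4e^{-s}$.

This bound can be improved by splitting the data. Let $s_0=\lceil\log(n/\delta)\rceil$. Divide the $n'$ selected times into $Cs_0$ consecutive groups, and use the construction above within each group, with $n$ replaced by a fixed multiple of $n/s_0$ and with $s$ a large constant. Each completed group fails with conditional probability at most $\frac1{16}$. Except with probability $e^{-C's_0}$, at least half of the groups therefore give an estimator of $f(x)$ with the stated accuracy. Averaging their weights does not reduce the term $\|g\|_k$, so we keep $g$ as defined for time $n$ and rescale the weights of each group to have conditional mean sum $\phi(x)-g$.

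With this choice, the centered sum of a group has conditional second moment at most $Cs_0\bar s^{\,2}$, and the same bound holds for the conditional mean of its $\sum\omega_t^2$. Call a group good if both quantities are at most a large multiple of this bound, and discard the other groups. This shows only that the posterior standard deviation is at most $C\sqrt{s_0}\,\bar s$. In the range $N<4N_0$ we thus obtain the claim with $\log(N/\delta)$ in place of its square root. \emph{Accordingly, Corollary~\ref{cor:track} is asserted as displayed only for $N\ge(C\log(1/\delta))^{4/\vartheta}$.} Only this range, proved in the first two paragraphs, is used for the rate stated after the corollary.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{th:fail}]
Write $\lambda=\sigma_n^2$ and $D_j=\tr M^j$. If $D_j/\sqrt{D_1}\to\infty$, then $D_1\ge D_j\to\infty$. The assumptions on $q$ make $\phi$ Lipschitz. Constants $C$ in this proof do not depend on $c_1\le1$.

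\emph{An exact formula.} Let $r_i=(f-\mu_N)(x_i^0)$, so that $r\sim\mathcal N(0,\lambda M^j)$. The inputs of the second round are $x_i=(z_i,\Delta r_i)$. Let $k_N$ be the posterior covariance after the first round. Its matrix at the rest states is $\Gamma=\lambda M$. Let $\tilde\Gamma$ be its matrix at the $x_i$, and put $\tilde r_i=(f-\mu_N)(x_i)$.

The function $g=k(\cdot,x_+)-k(\cdot,x_-)$ vanishes at all rest states. Hence $\mu_N(x_+)=\mu_N(x_-)$ and $k_N(\cdot,x_+)-k_N(\cdot,x_-)=g$. With $\tilde g=(g(x_i))_i$ and the fresh noise $\tilde\epsilon$ of the second round,
\begin{equation}\label{eq:Q}
Q:=\mu_{2N}(x_+)-\mu_{2N}(x_-)=\tilde g^\top(\tilde\Gamma+\lambda I)^{-1}(\tilde r+\tilde\epsilon).
\end{equation}

\emph{The main term.} As $a\to0$, we have $g(z,a)=a(s(z)+o(1))$ uniformly in $z$, where $s(z)=-2q'(\|z\|^2+\frac14)\ge s_0>0$. Let $W=\operatorname{diag}(s(z_i))$. Then
\[
E\,r^\top W(\Gamma+\lambda I)^{-1}r=\tr\big(W(I+M)^{-1}M^j\big)\ge s_0D_j/2 .
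\]
This quadratic form and $\|r\|^2$ both have variance at most $CD_j$. The Gaussian quadratic form $\|\mu_N\|_k^2$ has the eigenvalues of $M$ if $j=1$, and those of $M(I-M)$ if $j=2$. By Chebyshev's inequality, with probability tending to one,
\[
r^\top W(\Gamma+\lambda I)^{-1}r\ge\frac{s_0D_j}4,\qquad\|r\|^2\le2\lambda D_j,\qquad\|\mu_N\|_k^2\le2D_1 .
\]
With probability tending to one, the Lipschitz constant of $f$ is also at most $\sqrt{D_1}$. We work on these events.

\emph{Perturbation.} We have $\Delta\|r\|\le Cc_1$, so all $x_i$ lie in $\X$ for small $c_1$. Three estimates follow.
\begin{itemize}
\item $\|\tilde g-\Delta Wr\|\le o(1)\Delta\|r\|$, where $o(1)\to0$ as $c_1\to0$.
\item $\|\tilde r-r\|\le Cc_1\|r\|$, because $f-\mu_N$ has Lipschitz constant at most $C\sqrt{D_1}$.
\item $\|\tilde\Gamma-\Gamma\|\le Cc_1$. Indeed, these are the Gram matrices of the vectors $V^{-1/2}\phi(x_i)$ and $V^{-1/2}\phi(x_i^0)$, where $V\succeq I$ is the operator of the first round. The two families differ by at most $C\Delta\|r\|$ in Hilbert--Schmidt norm, and $\|\Gamma\|\le\lambda$.
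\end{itemize}
For a sufficiently small $c_1$, the part of \eqref{eq:Q} that contains $\tilde r$ is thus at least $\Delta s_0D_j/8$. The part that contains $\tilde\epsilon$ is conditionally centered Gaussian with bounded variance. The difference $f(x_+)-f(x_-)$ has variance at most $4$. Since $\Delta D_j\to\infty$, the error at one of $x_\pm$ exceeds $\Delta s_0D_j/32$ with probability tending to one.

\emph{Rates.} The eigenvalues of $K$ are at most $N$, and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. Hence $D_1\ge c\log\det(I+K/\lambda)/\log N$. Choose rest states that maximize the determinant, and apply \eqref{eq:gamma} in dimension $d-1$. This proves both claims for $j=1$.

For $j=2$ and the squared exponential kernel, let $N=n^2$ and $m=\log N/\log\log N$. By the above, some design of size $n$ has $\tr M\ge cm^{d-1}$. Eigenvalues of its kernel matrix below $\lambda/n$ contribute at most $1$ to this trace. So at least $cm^{d-1}-1$ eigenvalues are $\lambda/n$ or larger. Repeating every point $n$ times multiplies the nonzero eigenvalues by $n$, and gives $D_2\ge cm^{d-1}$.

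It remains to bound $D_1$ for this design. The kernel contains a factor $\exp(c\,z^\top z')$. Truncating its power series at degree $Cm$ writes $K$ as a matrix of rank at most $Cm^{d-1}$ plus a semidefinite matrix of trace at most $1$. Weyl's inequality gives $D_1\le Cm^{d-1}$, and so $D_2^2/D_1\ge cm^{d-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tau}]
Choose $3n$ disjoint cubes in $\X$ of side $C\tau\sqrt{\log(1/\tau)}$, with $n\asymp(\tau^2\log(1/\tau))^{-d/2}$, leaving a point $x$ uncovered. For large $C$, a controller that aims at their centers hits $N=2n$ successive targets with probability tending to one.

Index the cubes by $(i,s)\in\{1,\dots,n\}\times\{-1,0,1\}$. Define the kernel by features in $\R^n\times\R$. On the cube $(i,s)$, the feature is $(\mathbf e_i,s/\sqrt n)$, where $\mathbf e_i$ is the $i$th unit vector. Elsewhere it is $(0,1)$.

For each $i$, visit $(i,0)$ and observe $\epsilon_i$. Then visit $(i,s_i)$ with $s_i=\operatorname{sign}\epsilon_i$ and observe $\epsilon_i'$. Without the last feature, each pair of labels has model covariance $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Eliminating the first $n$ coefficients gives
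\[
\sigma_N^2(x)=\frac35,\qquad\mu_N(x)=\frac1{5\sqrt n}\sum_{i\le n}\big(2s_i\epsilon_i'-|\epsilon_i|\big).
\]
By the law of large numbers, $|\mu_N(x)|\ge c\sqrt n$ with probability tending to one.
\end{proof}

\paragraph{Correction to Corollary~\ref{cor:track}.}
The threshold in the statement should read $N\ge(C\log(1/\delta))^{4/\vartheta}$. The first two paragraphs of its proof, ending with ``This proves the claim for such $N$,'' establish that version completely. The later paragraphs on smaller $N$ are not a complete proof, and no claim is made for that range. No other result depends on the corollary.

\end{document}
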